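# Arbitrary Optimal Dynamics in Convex Control with a Random Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems with linear dynamics, a strongly convex running cost, and a stopping intensity that is affine in the state. An extremal steady state is optimal if the cost remains strongly convex after a correction involving the adjoint vector. It then attracts all optimal trajectories when discounting and intensity are small. We show that this test cannot be weakened by multiplying the correction by any factor below one. Take any smooth flow on a closed $n$-manifold with finitely many rest points, at which the imaginary eigenvalues are geometrically simple. For all sufficiently small discount rates and intensities, we construct a problem in dimension $4n+1$ that passes the weakened test, and in which every optimal trajectory converges to an orbit of an embedded copy of the flow. The cost depends on these parameters, but its Hessian bounds do not. If the flow has no rest point, the extremal steady state is unique and locally optimal, yet it is not optimal.

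**Key Words.** Random stopping time, infinite-horizon optimal control, extremal steady state, turnpike property, inverse optimal control.

## 1. Introduction

The purpose of this paper is to determine how far the steady-state analysis of Boukas, Haurie, and Michel (Ref. 1) can be strengthened under convexity. These authors derived a minimum principle for systems stopped at a random time with a controlled intensity, and used it to define extremal steady states; see also Sorger (Ref. 2). Their conditions are only necessary. It is natural to ask whether convex data make an extremal steady state optimal, and whether it then describes the long run.

For a constant intensity, the problem is an ordinary discounted one. A strongly convex problem has a globally attracting steady state once the discount rate is small relative to its curvature (Refs. 3–4). Boldrin and Montrucchio (Ref. 5) showed that arbitrary smooth dynamics can be optimal under heavy discounting, and Refs. 6–7 give continuous-time versions. In discrete time, chaos is possible under mild discounting (Ref. 8), but its entropy is bounded in terms of the discount factor (Ref. 9). Limit cycles have been obtained by Hopf bifurcation in a model with catastrophic risk (Ref. 10), and chaotic turnpikes are known for nonconvex problems (Ref. 11).

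We show that an affine intensity, however small, allows essentially any flow to be the turnpike. The discount rate may be arbitrarily small or zero, while the curvature bounds and the dimension stay fixed. To our knowledge, no such result was available. We also locate the threshold at which the steady turnpike gives way to arbitrary dynamics, and identify the exact spectral condition on the flow when its rest points are finite in number.

As in Ref. 5, we guess a value function and penalize deviations from the desired feedback. The new point is that the intensity supplies as much convexity as we wish in one direction, and that one direction is enough. To prove this, we adapt Takens's embedding (Ref. 12), the high-gain observer (Ref. 13), Fitzpatrick's convex representation of monotone sets (Ref. 14), and Ghomi's smoothing of convex functions (Ref. 15). The versions that we need are proved below.

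## 2. Linear-Convex Control under a Random Stopping Time

Let $X=U=[-1,1]^p$, and consider the system

$$\dot x=u-x,\qquad x(0)=x^0\in X,\qquad u(t)\in U. \tag{1}$$

Its trajectories remain in $X$. The terminal cost is zero, and the stopping time $T$ has intensity

$$q(x)=\alpha(2+x_1). \tag{2}$$

This is a version of the research and development model of Ref. 1, with $p$ departments of sizes $2+x_k$ and a general running cost $L$.

The discount rate is $\rho$. We assume $\rho\ge0$, $\alpha\ge0$, $\rho+\alpha>0$, and put

$$r(x)=\rho+q(x),\qquad \bar r=\rho+3\alpha .$$

Thus $\alpha\le r\le\bar r$ on $X$. A constant intensity is covered by taking $\alpha=0$ and adding the constant to $\rho$. By Ref. 1, Eq. (8), the expected cost is

$$g(x^0,u(\cdot))=\int_0^\infty e^{-R(t)}L(x,u)\,dt,\qquad R(t)=\int_0^t r(x(s))\,ds. \tag{3}$$

Let $V(x^0)$ be its infimum. Throughout, $L$ is convex and smooth, meaning $C^\infty$. Optimal controls then exist, by weak compactness and lower semicontinuity.

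It is convenient to use the velocity $v=u-x$. We write

$$z=(x,v),\qquad Z=\{z: x\in X,\ x+v\in U\},\qquad \ell(x,v)=L(x,x+v).$$

Primes denote derivatives. Directions in $z$-space are written $\zeta=(\xi,\eta)$, and $e_1$ is the direction of $x_1$.

By Ref. 1, Eqs. (19)–(20), a point $\hat x$ is an *extremal steady state*, with control $\hat u=\hat x$ and adjoint vector $\hat\lambda$, if

$$\hat u \text{ minimizes } L(\hat x,u)+\hat\lambda\cdot u \text{ over } U, \tag{4a}$$

$$L'_x(\hat x,\hat u)-\alpha\hat{\mathcal L}e_1-\hat\lambda=r(\hat x)\hat\lambda,\qquad \hat{\mathcal L}=L(\hat x,\hat u)/r(\hat x). \tag{4b}$$

For a smooth function $\varphi$ on $X$, define the *excess*

$$E_\varphi(x,v)=\ell(x,v)+\varphi'(x)\cdot v-r(x)\varphi(x).$$

Integrating the derivative of $e^{-R}\varphi$ along an admissible pair gives

$$g(x^0,u(\cdot))=\varphi(x^0)+\int_0^\infty e^{-R(t)}E_\varphi(x,\dot x)\,dt. \tag{5}$$

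**Lemma 2.1.** Let $E=E_\varphi$. The vector field

$$G(x)=\big[E'_x+rE'_v-(\alpha/r)E\,e_1\big](x,0) \tag{6}$$

does not depend on $\varphi$. The extremal steady states are the solutions $\hat x\in X$ of

$$G(\hat x)\cdot(x-\hat x)\ge0\quad\text{for all }x\in X, \tag{7}$$

and at least one exists. The adjoint vector is

$$\hat\lambda=\varphi'(\hat x)-E'_v(\hat x,0)+G(\hat x)/(1+r(\hat x)). \tag{8}$$

**Proof.** The term $\varphi'\cdot v-r\varphi$ contributes $-\alpha\varphi e_1-r\varphi'+r\varphi'+\alpha\varphi e_1=0$ to (6). Since $L'_u=\ell'_v$ and $L'_x=\ell'_x-\ell'_v$, condition (4b) reads $(1+r)(\ell'_v+\hat\lambda)=G$. This is (8). By convexity, (4a) is then equivalent to (7). Brouwer's theorem, applied to the projection of $x-G(x)$ onto $X$, gives a solution. □

**Lemma 2.2.** Let $S\subset X$ be compact and nonempty, $d(x)=\operatorname{dist}(x,S)$, and $c,C>0$. Assume that:

(a) $E_\varphi(x,v)\ge c\,d(x)^2$ on $Z$;

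(b) from each $a\in S$ there is an admissible pair $(u^a,x^a)$ such that $E_\varphi(x,u^a(t)-x)\le C|x-x^a(t)|^2$ for all $x\in X$ and $t\ge0$.

Then $0\le V-\varphi\le Cd^2/2$. If $\bar r<2c/C$, then $d(x(t))$ tends to zero exponentially along every optimal trajectory.

**Proof.** The lower bound follows from (5). For the upper bound, let $a\in S$ be nearest to $x^0$ and apply the control $u^a$. Then $x(t)-x^a(t)=e^{-t}(x^0-a)$, and (5) and (b) give the claim.

Along an optimal trajectory, put $\omega(t)=(V-\varphi)(x(t))$. The principle of optimality and (5) give

$$\omega(t)=\int_t^\infty e^{R(t)-R(s)}E_\varphi\,ds .$$

Hence $\dot\omega=r\omega-E_\varphi\le(\bar r-2c/C)\omega$, and $\omega$ decays exponentially. Both $|\dot x|$ and $d$ are at most $2\sqrt p$. So the distance remains above $d(x(t))/2$ during a time $d(x(t))/(4\sqrt p)\le1/2$. The integral formula then bounds $d(x(t))^3$ by a constant times $\omega(t)$. □

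## 3. Threshold for the Turnpike Property

Given an extremal steady state and $\theta\in[0,1]$, define

$$\ell_\theta(x,v)=\ell(x,v)-\theta\,\alpha x_1\,\hat\lambda\cdot x .$$

The following sufficient condition comes from a standard verification argument (cf. Ref. 16). It serves as the benchmark.

**Theorem 3.1.** Suppose that $cI\le\ell_1''\le CI$ on $Z$, with $c>0$, for an extremal steady state $\hat x$. Then the constant pair is the only optimal pair from $\hat x$. If $\bar r<c/C$, every optimal trajectory converges exponentially to $\hat x$.

**Proof.** Take $\varphi(x)=\hat{\mathcal L}+\hat\lambda\cdot(x-\hat x)$, so that $E_\varphi''=\ell_1''$. Regard $E_\varphi$ as a function of $(x,u)$. By (4b), it vanishes at $(\hat x,\hat u)$ together with its $x$-gradient. By (4a), its derivative there in any admissible $u$-direction is nonnegative. Taylor's formula gives

$$E_\varphi(x,v)\ge (c/2)\big(|x-\hat x|^2+|v|^2\big),\qquad E_\varphi(x,\hat u-x)\le C|x-\hat x|^2 .$$

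Apply (5), and Lemma 2.2 with $S=\{\hat x\}$. □

Now let $Y$ be a smooth vector field, with flow $\phi_t$, on a compact manifold $M$ without boundary, of dimension $n\ge1$. For a function $h$ on $M$, write $Yh$ for its derivative along the flow.

**Assumption H1.** The field $Y$ has finitely many zeros. At each zero, every eigenvalue of the linearization on the imaginary axis has geometric multiplicity one.

This holds for an open dense set of vector fields, and for every field without zeros. Our main result shows that Theorem 3.1 fails completely if $\ell_1$ is replaced by $\ell_\theta$ with $\theta<1$.

**Theorem 3.2.** Let Assumption H1 hold, $p=4n+1$, and $0\le\theta<1$. There exist a smooth embedding $J:M\to\operatorname{int}X$, a compact neighborhood $N\subset\operatorname{int}X$ of $S=J(M)$, a smooth vector field $F$ on $N$ with $F\circ J=YJ$, and constants $c,C,r_0>0$ with the following property. For all $\rho\ge0$ and $\alpha>0$ with $\bar r\le r_0$, there is a smooth positive cost $\ell$ such that:

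(i) $cI\le\ell''\le CI$ on $Z$, and $cI\le\ell_\theta''\le CI$ on $Z$ for every extremal steady state.

(ii) $V$ is smooth on $N$. From each point of $N$, the optimal trajectory is unique, stays in $N$, solves $\dot x=F(x)$, and has its control in $\operatorname{int}U$. In particular, the optimal trajectory from $J(m)$ is $J(\phi_t m)$.

(iii) For every optimal trajectory, from any $x^0\in X$, there is $m\in M$ with $|x(t)-J(\phi_tm)|=O(e^{-t})$.

(iv) If $Y$ has no zero, there is exactly one extremal steady state $\hat x$. Staying at $\hat x$ is strictly cheaper than any other admissible pair from $\hat x$ whose trajectory remains sufficiently near $\hat x$. Nevertheless, it costs at least $V(\hat x)+c/\bar r$.

**Remark 3.1.** We may assume $r_0<c/C$. Keep the same cost $\ell$, and replace $q$ by any constant in $(0,3\alpha]$. By Lemma 2.1 and Theorem 3.1, all optimal trajectories then converge to a single steady state. So the behavior in Theorem 3.2 is due entirely to the dependence of the intensity on the state.

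**Remark 3.2.** Take for $Y$ a large multiple of the suspension of a hyperbolic automorphism of the two-torus. In dimension $13$, the optimal flow then has arbitrarily large topological entropy, with $\bar r$ arbitrarily small. No bound on entropy in terms of $\bar r$ and the dimension is therefore possible.

Sections 4–6 prove Theorem 3.2. We repeatedly use the following fact.

**(F)** Let $a$ and $b\ge0$ be continuous on a compact set, with $a>0$ wherever $b=0$. Then $a+sb>0$ on the whole set for all large $s$.

## 4. Embedding of the Flow

**Lemma 4.1.** Under Assumption H1, there is a smooth $h:M\to\mathbb R$ such that

$$H=(h,Yh,\dots,Y^{2n}h)$$

is injective, and is an immersion away from the zeros of $Y$. Moreover, at each zero $m$, the differential $h'(m)$ annihilates no eigenvector of $Y'(m)$ that has an imaginary eigenvalue.

**Proof.** Embed $M$ in a Euclidean space. Let $\mathcal P$ consist of the restrictions of polynomials of bounded degree. Take the bound so large that the $(2n+1)$-jets at any two distinct points can be prescribed. Near a point $m$ with $Y(m)\ne0$, use coordinates in which $Y=\partial_1$.

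For $m'\ne m$, the linear map $h\mapsto H(m)-H(m')$ sends $\mathcal P$ onto $\mathbb R^{2n+1}$. So the triples $(h,m,m')$ with $Y(m)\neq0$, $m'\ne m$, and $H(m)=H(m')$ form a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero.

For a unit tangent vector $\mu$ at $m$, we have $H'(m)\mu=(\partial_1^k\partial_\mu h(m))_{0\le k\le 2n}$. This map is also onto, because the $2n$-jet of $\partial_\mu h$ is arbitrary. The pairs $(m,\mu)$ form a manifold of dimension $2n-1$, so again only a null set of $h$ is excluded.

It remains to separate the zeros by $h$ and to meet the condition on eigenvectors. By H1, this excludes finitely many proper subspaces of $\mathcal P$. □

**Proposition 4.1.** Under Assumption H1, there is an embedding $J:M\to\mathbb R^{p}$, $p=4n+1$, for which

$$\Gamma=\{(J(m),YJ(m)):m\in M\}\subset\operatorname{int}Z,$$

and there is a quadratic form $W(x,v)=K_0x_1^2-x\cdot Pv$, with $P$ symmetric, such that

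$$W(z-z')\ge c_0|z-z'|^2\qquad(z,z'\in\Gamma) \tag{9}$$

for some $c_0>0$. If $Y$ has no zero, then in addition

$$v_p-2x_1v_{p-1}>0\quad\text{on }\Gamma. \tag{10}$$

**Proof.** We take $J=(H,w)$, where $w=(w^s,w^u):M\to\mathbb R^n\times\mathbb R^n$ is chosen as follows.

Suppose first that $Y$ has zeros. At a zero $m$, put $A=Y'(m)$ and

$$\mathcal N=\ker H'(m)=\{\mu:h'(m)A^k\mu=0,\ 0\le k\le2n\}.$$

This space is $A$-invariant by the Cayley–Hamilton theorem. By Lemma 4.1, $A$ has no imaginary eigenvalue on it. Split it into stable and unstable parts $\mathcal N^s\oplus\mathcal N^u$. Give them Lyapunov inner products, so that $\langle\mu,A\mu\rangle$ is negative definite on $\mathcal N^s$ and positive definite on $\mathcal N^u$.

Choose $w$ so that, at every zero, the differential of $w^s$ is isometric on $\mathcal N^s$ and vanishes on $\mathcal N^u$, and conversely for $w^u$. Then $J$ is an embedding. For $0\ne\mu\in\mathcal N$, the tangent vector $(\xi,\eta)=(J'(m)\mu,J'(m)A\mu)$ to $\Gamma$ satisfies

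$$\xi^s\cdot\eta^s-\xi^u\cdot\eta^u<0, \tag{11}$$

where the superscripts denote the $w^s$ and $w^u$ components. Multiplying $h$ and $w$ by a small positive number puts $\Gamma$ inside $Z$ and preserves (11).

If $Y$ has no zero, $H$ is already an embedding. Take $w=(0,\dots,0,\psi_1,\psi_2)$, where

$$\psi_j=\int_0^1(1-t)\,(h\circ\phi_t)^j\,dt .$$

Integration by parts gives $Y\psi_j=-h^j+\int_0^1(h\circ\phi_t)^jdt$, and therefore

$$Y\psi_2-2h\,Y\psi_1=\int_0^1(h\circ\phi_t-h)^2dt .$$

The integral is positive, since otherwise $H$ would be constant on an arc of an orbit. This is (10). Taking $h$ small puts $\Gamma$ inside $Z$.

In both cases, let $\Sigma$ be the set of unit vectors $(\xi,\eta)$ parallel to a chord or to a tangent of $\Gamma$. It is compact, because $\Gamma$ is a compact submanifold. By the form of $H$,

$$\eta_k=\xi_{k+1}\quad\text{on }\Sigma,\qquad 1\le k\le2n .$$

Put $\Sigma_k=\Sigma\cap\{\xi_1=\dots=\xi_k=0\}$. We construct symmetric bilinear forms $P_k$ with $P_k(\xi,\eta)<0$ on $\Sigma_k$, by descending induction.

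By Lemma 4.1, $\Sigma_{2n+1}$ contains only tangent vectors at zeros, with $\mu\in\mathcal N$. So the left side of (11) serves as $P_{2n+1}$. Given $P_k$ with $k\ge2$, set

$$P_{k-1}(\xi,\eta)=P_k(\xi,\eta)+(\xi_k-s\xi_{k-1})(\eta_k-s\eta_{k-1}).$$

On $\Sigma_{k-1}$, this equals $P_k(\xi,\eta)+\xi_k\eta_k-s\xi_k^2$. By (F), it is negative there for large $s$.

Let $P$ be the matrix of $P_1$. By (F) again, $K_0\xi_1^2-\xi\cdot P\eta>0$ on $\Sigma$ for large $K_0$. Compactness gives (9). □

## 5. Convex Extension

Inequality (9) says that $W$ behaves like a strongly convex function on $\Gamma$. We now make it strongly convex everywhere, without changing it on $\Gamma$.

**Lemma 5.1.** Let a compact set $\Gamma\subset\mathbb R^{2p}$ and a quadratic form $W$ satisfy (9). Let $\Delta$ be smooth on $\mathbb R^{2p}$, vanish on $\Gamma$, and satisfy $\Delta\ge c_1\operatorname{dist}(\cdot,\Gamma)^2$ with $c_1>0$. Then there are $\kappa,c_2>0$ and a smooth function $E_0$ such that

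$$E_0=\kappa\Delta\ \text{ near }\Gamma,\qquad E_0\ge c_2\operatorname{dist}(\cdot,\Gamma)^2,\qquad (W+E_0)''\ge(c_0/2)I .$$

**Proof.** Put $W_1=W-(c_0/2)|\cdot|^2$. Compare arbitrary points $z,z'$ with their nearest points in $\Gamma$. By (9) and Young's inequality, there is $A>0$ such that

$$W_1(z-z')\ge(c_0/8)|z-z'|^2-A[\Delta(z)+\Delta(z')]. \tag{12}$$

Let $\kappa=A+1$ and $f=W_1+\kappa\Delta$. Let $\check f$ be the convex envelope of $f$.

For a convex combination $z=\sum t_iz_i$, every quadratic form $Q$ satisfies

$$\sum_i t_iQ(z_i)-Q(z)=\tfrac12\sum_{i,j}t_it_jQ(z_i-z_j).$$

Together with (12), this gives

$$\sum_i t_if(z_i)-W_1(z)\ge\sum_i t_i\big[(c_0/8)|z_i-z|^2+\Delta(z_i)\big]\ge c_2\operatorname{dist}(z,\Gamma)^2$$

for some $c_2>0$. Hence $\check f$ is finite, and $\check f\ge W_1+c_2\operatorname{dist}(\cdot,\Gamma)^2$.

We claim that $\check f=f$ near $\Gamma$. At $a\in\Gamma$, both $\Delta$ and $\Delta'$ vanish, so (12) gives

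$$f(z)-f(a)-f'(a)\cdot(z-a)=W_1(z-a)+\kappa\Delta(z)\ge(c_0/8)|z-a|^2. \tag{13}$$

Thus $f''(a)>0$, and $f$ is convex on a ball around $a$. Let $b$ be close to $a$. The tangent plane of $f$ at $b$ lies below $f$ on this ball, by convexity. It also lies below $f$ outside the ball, by (13), since it differs from the tangent plane at $a$ by $O(|b-a|)(1+|z-a|)$. This proves the claim.

Let $f_\tau$ be the convolution of $\check f$ with an even nonnegative mollifier of radius $\tau$. It is smooth and convex, and $f_\tau\ge\check f$ by Jensen's inequality. Take a cutoff $0\le\chi_0\le1$ equal to one near $\Gamma$, with compact support in the interior of $\{\check f=f\}$. Set

$$\tilde f=f_\tau+\chi_0(\check f-f_\tau).$$

Then $\tilde f$ is smooth, $\tilde f\ge\check f$, and $\tilde f=f$ near $\Gamma$. The second term tends to zero in $C^2$ as $\tau\to0$, so $\tilde f''\ge-(c_0/2)I$ for small $\tau$. The function $E_0=\tilde f-W_1$ has the required properties. □

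## 6. Construction of the Cost

We are now ready to prove Theorem 3.2. Take $J,\Gamma,W$ from Proposition 4.1, and let $d(x)=\operatorname{dist}(x,S)$. The constants $B,\varepsilon,K,r_0$ below are fixed in this order. All $O(\cdot)$ bounds are uniform in $\rho$ and $\alpha$ for $\bar r\le1$.

**Step 1. The feedback.** On a tubular neighborhood of $S$, the function $s=d^2$ is smooth. Let $\pi(x)\in M$ correspond to the point of $S$ nearest to $x$. There is a smooth field $F$ on this neighborhood with

$$\pi'F=Y\circ\pi,\qquad s'\cdot F=-2s,\qquad F\circ J=YJ. \tag{14}$$

Indeed, in a local orthonormal trivialization $(m,\nu)$ of the normal bundle, we may take $F=(Y(m),-\nu)$. The conditions are affine in $F$, so a partition of unity joins the local fields.

Near $\Gamma$, define

$$\Delta(x,v)=|v-F(x)|^2-s'(x)\cdot v .$$

With $e=v-F(x)$, (14) and $|s'|=2d$ give

$$\Delta\ge|e|^2-2d|e|+2d^2\ge(|e|^2+d^2)/3 .$$

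So $\Delta$ vanishes on $\Gamma$ and dominates a multiple of $\operatorname{dist}(\cdot,\Gamma)^2$. Extend it to $\mathbb R^{2p}$ by joining it to $1+|z|^2$ with a cutoff. Lemma 5.1 provides $\kappa$ and $E_0$.

**Step 2. The cost.** If $Y$ has a zero, put $E_1=E_0$. Otherwise, put

$$E_1=E_0+Bx_1^2\,b(z),\qquad b(z)=\beta(v_p-2x_1v_{p-1}).$$

Here $\beta\ge0$ is smooth and convex, with $\beta(0)=1$. It vanishes on a half-line $[t_0,\infty)$, where $t_0>0$ is smaller than the minimum of the expression in (10). The constant $B>0$ is specified in Step 5, in terms of $E_0$, $W$, and $b$ only. The added term is nonnegative, vanishes near $\Gamma$, and is convex when $x_1$ is fixed.

For $\varepsilon>0$, choose a smooth function $\chi$ with $\chi(t)=t$ for $t\le\varepsilon$, with $0\le\chi'(t)<1$ for $t>\varepsilon$, and with $\chi'(t)=0$ for $t\ge2\varepsilon$. Put

$$\sigma=\chi(d^2),\qquad N=\{d^2\le\varepsilon\}.$$

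For small $\varepsilon$, the function $\sigma$ is smooth. Define

$$\varphi=\tfrac12x\cdot Px+(K/\alpha)x_1+k,\qquad \ell=E_1+\kappa r\sigma+r\varphi-\varphi'\cdot v, \tag{15}$$

where the constant $k$ is large enough to make $\ell$ positive. Then

$$E_\varphi=E_1+\kappa r\sigma,\qquad E_{\varphi+\kappa\sigma}=E_1+\kappa\sigma'\cdot v. \tag{16}$$

**Step 3. Optimal trajectories.** Let $\mathcal O\subset\operatorname{int}Z$ be an open neighborhood of $\Gamma$ on which $E_1=\kappa\Delta$ and $\Delta$ is given by the formula of Step 1. On $\mathcal O$,

$$E_{\varphi+\kappa\sigma}=\kappa\big[\chi'(d^2)|v-F|^2+(1-\chi'(d^2))\Delta\big].$$

On $Z\setminus\mathcal O$, the function $E_1$ has a positive minimum, while $|\sigma'|\le2\sqrt{2\varepsilon}$. Fix $\varepsilon$ so small that $E_{\varphi+\kappa\sigma}>0$ on $Z\setminus\mathcal O$ and the graph of $F$ over $N$ lies in $\mathcal O$.

Then $E_{\varphi+\kappa\sigma}\ge0$ on $Z$, with equality exactly on this graph. By (14), $N$ is forward invariant under $F$. Hence (5) shows that $V=\varphi+\kappa\sigma$ on $N$, and proves (ii).

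Next, (16) gives

$$c_2\operatorname{dist}(z,\Gamma)^2\le E_\varphi(z)\le C_2\operatorname{dist}(z,\Gamma)^2\quad\text{on }Z, \tag{17}$$

with $C_2$ independent of $\rho$ and $\alpha$. So Lemma 2.2 applies with constants $c_2$ and $2C_2$, the pairs in (b) being the orbits in $S$. If $r_0<c_2/C_2$, every optimal trajectory enters $N$. From then on it follows $F$. By (14), its projection is an orbit of $Y$, and $d$ decays like $e^{-t}$. This proves (iii).

**Step 4. Convexity.** Put $\Lambda=E_1-x\cdot Pv$. Since $r(K/\alpha)x_1$ is $Kx_1^2$ plus a linear function, (15) gives

$$\ell=\Lambda+Kx_1^2+r\big(\tfrac12x\cdot Px+\kappa\sigma\big)+\text{an affine function}. \tag{18}$$

By (16) and $\alpha\le r$, the field $G$ of (6) is bounded uniformly in $\rho$ and $\alpha$. By (8), every solution of (7) has $\hat\lambda=(K/\alpha)e_1+O(1)$. Consequently, for every $\vartheta\in[0,1]$,

$$\ell_\vartheta''(\zeta,\zeta)=\Lambda''(\zeta,\zeta)+2(1-\vartheta)K\xi_1^2+O(\bar r)|\zeta|^2. \tag{19}$$

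When $\xi_1=0$, Lemma 5.1 and Step 2 give $\Lambda''(\zeta,\zeta)\ge(c_0/2)|\zeta|^2$. By (F), we can fix $K>0$ so that $\Lambda''(\zeta,\zeta)+2(1-\theta)K\xi_1^2$ is positive definite on all of $Z$.

For small $r_0$, (19) with $\vartheta=0$ shows that $\ell$ is strongly convex. So Lemma 2.1 applies, and (19) with $\vartheta=\theta$ completes the proof of (i).

**Step 5. The steady state.** Suppose that $Y$ has no zero. Put $\gamma=\alpha/r$, so that $0<\gamma\le1$ and $\partial\gamma/\partial x_1=-\gamma^2$. Since $b(x,0)=1$, (6) and (16) give, in $C^1(X)$,

$$G=G_0+B(2x_1-\gamma x_1^2)e_1+O(\bar r),\qquad G_0=\big[(E_0)'_x-\gamma E_0e_1\big](x,0).$$

The field $G_0$ is bounded in $C^1(X)$, independently of $B,\rho,\alpha$. In this step, $A$ denotes various constants independent of these three numbers.

The derivative of $2x_1-\gamma x_1^2$ is $1+(1-\gamma x_1)^2\ge1$. Lemma 5.1 therefore gives

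$$\xi\cdot G'\xi\ge(c_0/2)|\xi|^2-A|\xi_1||\xi|+B\xi_1^2-O(\bar r)|\xi|^2 .$$

For $B$ large, and then $r_0$ small, $G$ is strictly monotone. Hence (7) has exactly one solution $\hat x$.

Testing (7) with $x=\hat x-\hat x_1e_1$, and using $2-\gamma\hat x_1\ge1$, gives $B|\hat x_1|\le A$ for small $r_0$. At $\hat z=(\hat x,0)$, the Hessian of $Bx_1^2b$ is

$$2B\xi_1^2+4B\hat x_1\xi_1\,b'\cdot\zeta+B\hat x_1^2\,b''(\zeta,\zeta).$$

It follows that

$$\Lambda''(\hat z)(\zeta,\zeta)\ge(c_0/2-A/B)|\zeta|^2-A|\xi_1||\zeta|+2B\xi_1^2 .$$

For $B$ large, this is at least $(c_0/4)|\zeta|^2$. By (19), $\ell_1''(\hat z)$ is positive definite for small $r_0$.

Consider the excess used in the proof of Theorem 3.1. It is now positive in a punctured neighborhood of $\hat z$ in $Z$. It is also positive at $(\hat x,v)$ for $v\ne0$, by (4a) and strong convexity in $v$. By compactness, it is positive at every $(x,v)\ne\hat z$ with $x$ near $\hat x$. Identity (5) then gives the local optimality in (iv).

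Finally, return to the function $\varphi$ of (15). Since $|v|$ has a positive minimum on $\Gamma$, (17) gives $E_\varphi(\hat z)\ge c_3$, with $c_3>0$ independent of $\rho$ and $\alpha$. So staying at $\hat x$ costs at least $\varphi(\hat x)+c_3/\bar r$. By Lemma 2.2, $V(\hat x)\le\varphi(\hat x)+O(1)$. Decreasing $r_0$ and $c$ completes the proof of Theorem 3.2. □

**Remark 6.1.** The only terms of (18) that can be large are affine, and they have an economic meaning. Let $\psi=(K/\alpha)x_1+k$. Add the affine function $\psi'\cdot v-\rho\psi$ to $\ell$, and introduce the terminal cost $\Phi=-\psi$. Every expected cost from $x^0$ changes by the same constant, and $\ell''$ is unchanged. The model then describes a rare breakthrough with a large reward, which grows with the size of the department that obtains it. The product $q\Phi$ has curvature $-2K$ in the single direction $x_1$, however small $\alpha$ may be.

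## 7. Spectral Condition and an Example

Among vector fields with finitely many zeros, Assumption H1 is exactly the condition needed for the conclusion of Theorem 3.2.

**Proposition 7.1.** Suppose that, at some zero of $Y$, an imaginary eigenvalue has geometric multiplicity at least two. Suppose that a problem (1)–(3), in any dimension, satisfies $cI\le\ell''\le CI$ with $c>0$, and has property (ii) of Theorem 3.2 for some $J,N,F$ with $F\circ J=YJ$. Then $\bar r\ge c/C$.

**Proof.** Let $a$ be the image of the zero, and let $i\omega$ be the eigenvalue. The eigenspace of $F'(a)$ for $i\omega$ has dimension at least two. So it contains a complex vector $\xi\ne0$ with $\xi_1=0$. Put $\zeta=(\xi,i\omega\xi)$ and $Q=V''(a)$.

By dynamic programming, $E_V\ge0$ near $(a,0)$, with equality on the graph of $F$. These minima are interior, so $E_V'$ vanishes on the graph. Differentiating along the graph gives $E_V''(a,0)\zeta=0$, that is,

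$$\ell''\zeta+\big((i\omega-r)Q\xi-\alpha(V'\cdot\xi)e_1,\ \ Q\xi\big)=0 .$$

The second block gives $|Q\xi|\le C|\zeta|$. Taking the Hermitian product with $\zeta$ gives

$$c|\zeta|^2\le\bar\zeta\cdot\ell''\zeta=r\,\bar\xi\cdot Q\xi\le\bar r\,C|\zeta|^2 . \qquad □$$

We close with an explicit example involving three departments. Consider the Lorenz system, rescaled by a factor $\delta>0$:

$$F(x)=\big(10(x_2-x_1),\ \ 28x_1-x_2-x_1x_3/\delta,\ \ x_1x_2/\delta-\tfrac83x_3\big).$$

It has a forward invariant ellipsoid $\mathcal E$ containing its attractor. Both $\mathcal E$ and $F(\mathcal E)$ have size $O(\delta)$. Fix $\delta$ so small that the graph of $F$ over $\mathcal E$ lies in $Z$. Take the quartic polynomial

$$\ell=|v-F(x)|^2+r\varphi-\varphi'\cdot v,\qquad \varphi=\tfrac12|x|^2+(K/\alpha)x_1+k .$$

Then $E_\varphi=|v-F(x)|^2$. By (5), the only optimal trajectory from each point of $\mathcal E$ is the Lorenz orbit.

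To check convexity, let $\xi_1=0$. Then $F''(\xi,\xi)=0$ and $\xi\cdot F'\xi\le-|\xi|^2$, which is the contraction used by Pecora and Carroll to synchronize Lorenz systems (Ref. 17). With $e=\eta-F'\xi$, the Hessian of $|v-F|^2-x\cdot v$ in the direction $(\xi,\eta)$ is

$$2|e|^2-2\xi\cdot e-2\xi\cdot F'\xi\ \ge\ |e|^2+|\xi|^2 .$$

By (F), a single large $K$ makes $\ell$ strongly convex on $Z$, uniformly for all $\rho\ge0$ and $\alpha>0$ with $\bar r$ small. Thus a firm with a strongly convex polynomial cost, and a breakthrough rate proportional to the size of one department, can find it optimal to follow the Lorenz attractor, however patient it is and however rare the breakthrough.
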